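# The Sample Complexity of Learning a Balanced Truncation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the order-$k$ balanced truncation of a stable linear time invariant (LTI) system, together with its $k$ leading Hankel singular values, can be learned from one noisy trajectory of length $T$. The system has order at most $n$, Hankel norm at most one, and a gap after the singular value $\sigma_k$. No stability margin is assumed. Instead, the impulse response beyond some lag $\tau$ has Hankel norm at most $\rho\sigma_k$, with $\rho<1$. Under Gaussian noise and white Gaussian inputs, a polynomial-time estimator that uses neither $n$ nor $\tau$ has error
$$\tilde O\Big(\sqrt{\tau/T}+(n\tau/T)^{\frac2\pi\arccos\rho}\Big)$$
whenever this bound is below one. We prove a lower bound that matches it up to logarithmic factors, for scalar systems with $k=1$ and $n$ between a multiple of $\log^2T$ and $T/\tau$. The second term is unavoidable even with adaptive inputs of bounded power. Thus the minimax exponent varies continuously with $\rho$, and the parametric rate is lost when $\rho>1/\sqrt2$.

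## 1 Introduction

System identification is usually expected to produce a small model of a large system. Consider the stable LTI system
$$x_{t+1}=Ax_t+Bu_t+\eta_t,\qquad y_t=Cx_t+w_t, \tag{1}$$
with input $u_t\in\mathbb R^m$, output $y_t\in\mathbb R^p$, and a hidden state of unknown dimension $n$. The standard small model is the balanced truncation of order $k$. It is built from the $k$ leading singular vectors of the infinite Hankel matrix of the Markov parameters $g_j=CA^jB$.

Sarkar, Rakhlin and Dahleh (2019) proposed learning this model from one trajectory. They suggested that the amount of data needed is governed by $\sigma_k$ rather than by $n$. Their guarantee passes through an operator-norm estimate of the whole Hankel matrix, so it is informative only when the record is long enough to resolve the slow dynamics too. We ask what is possible when the discarded dynamics are neither small nor fast. The following example shows the difficulty.

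**Example 1.** Let $0<\lambda<1/2$, $\rho=\sin\pi\lambda$ and $g_j=\rho/(\pi(j+\lambda))$. The Hankel matrix has $\sigma_1=1$, and deleting its first row leaves a matrix of norm at most $\rho$. So the leading singular value is well separated, and it is created by the first Markov parameter. Its singular vector, however, is the coefficient sequence of $(1-z)^{-\lambda}$. This vector has energy of order $d^{-(1-2\lambda)}$ beyond lag $d$, and $1-2\lambda=\frac2\pi\arccos\rho$. Through this tail, dynamics that are too slow to be observed can move $\sigma_1$.

We show that $O(\log^2T)$ states reproduce this effect, and that no system with the same $\rho$ has a worse exponent.

### 1.1 Related Work

Realization by a singular value decomposition goes back to Kung (1978). Oymak and Ozay (2018) gave finite-sample guarantees for the Ho–Kalman procedure when the order is known. Sarkar et al. (2019), the closest work to ours, and Djehiche and Mazhar (2022) treat unknown order. Lee (2022) estimates the impulse response in $\mathcal H_2$ at rate $\tilde O(\sqrt{n/T})$, when there is no process noise and the memory is shorter than the record. Zhang and Li (2024) analyze balanced truncation computed from approximate Gramians. These results need the neglected part of the impulse response, or of the Gramians, to be small. In our setting the unseen part may have Hankel norm comparable to $\sigma_k$.

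Our estimator combines known statistical devices. The noisy power method was analyzed by Hardt and Price (2014). Koltchinskii and Xia (2016) correct the bias of singular vectors using independent samples. Undersmoothing with sample splitting is classical in functional estimation (Bickel and Ritov, 1988; Newey and Robins, 2018).

The link between the norm of a Hankel operator and the integrability of an associated weight goes back to Helson and Szegő (1960). Our two-norm argument is modeled on the perturbation theory of transfer operators (Keller and Liverani, 1999). The sharp exponent comes from the theorem of Hollenbeck and Verbitsky (2000). The spectrum in Example 1 was found by Rosenblum (1958), and the low numerical rank of such matrices is well known (Beckermann and Townsend, 2017).

## 2 Mathematical Preliminaries

We write $\|\cdot\|$ for the $\ell^2$ norm and the operator norm. A vector sequence $a=(a_j)_{j\ge0}$ is identified with the function $a(z)=\sum_ja_jz^j$ on the unit circle. Then $\|a\|_r$ is the $L^r$ norm of $|a(z)|$ for normalized arc length. For matrix functions, $|\cdot|$ is the operator norm. If the columns of $X$ are sequences, any norm of $X$ means the supremum of that norm of $X\alpha$ over unit vectors $\alpha$. The shift $S$ deletes the first entry of a sequence, and $\iota^\top$ extracts that entry.

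For real $p\times m$ matrices $f=(f_j)$, define
$$H(f)=(f_{i+j})_{i,j\ge0},\qquad H_\tau(f)=(f_{\tau+i+j})_{i,j\ge0},\qquad \mathbf H(f)=\begin{bmatrix}0&H(f)\\H(f)^\top&0\end{bmatrix}.$$
We view $\mathbf H(f)$ as a block Hankel matrix acting on sequences in $\mathbb R^{p+m}$. Let $U_f\Sigma_fV_f^\top$ be the rank-$k$ truncated SVD of $H(f)$, and put $W_f=\operatorname{diag}(U_f,V_f)$. Then
$$\mathbf H(f)W_f=W_f\boldsymbol\Sigma_f,\qquad \boldsymbol\Sigma_f=\begin{bmatrix}0&\Sigma_f\\\Sigma_f&0\end{bmatrix}.$$
When $f=g$ we omit $f$, and $\sigma_1\ge\sigma_2\ge\cdots$ denote the singular values of $H$.

**Definition 1.** The *balanced truncation* of order $k$ is $M_k=(A_k,B_k,C_k,\Sigma)$, where
$$A_k=\Sigma^{-1/2}U^\top SU\Sigma^{1/2},\qquad B_k=\Sigma^{1/2}V^\top\iota,\qquad C_k=\iota^\top U\Sigma^{1/2}.$$
The error of an estimate $\hat M=(\hat A,\hat B,\hat C,\hat\Sigma)$ is
$$\operatorname{dist}(\hat M,M_k)=\min_{O^\top O=I_k}\max\big\{\|\hat A-O^\top A_kO\|,\ \|\hat B-O^\top B_k\|,\ \|\hat C-C_kO\|,\ \|\hat\Sigma-O^\top\Sigma O\|\big\}.$$

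Let $\mathcal P_+$ be the Riesz projection, which deletes the Fourier coefficients of negative index. Then $(H(f)a)(z)=\mathcal P_+[f(z)a(\bar z)]$. We use three published results.

**Theorem 2.1** (Nehari–Page; Peller, 2003, Chapter 2). *If $H(f)$ is bounded, there is a matrix function $\phi\in L^\infty$ with $\phi_j=f_j$ for $j\ge0$ and $\|\phi\|_\infty=\|H(f)\|$.*

**Theorem 2.2** (Hollenbeck and Verbitsky, 2000). *For $1<r<\infty$, the norm of $\mathcal P_+$ on $L^r$ is $1/\sin(\pi/r)$.*

**Theorem 2.3** (Adamjan, Arov and Krein, 1971). *A compact scalar Hankel matrix has a unique Hankel approximant of rank at most $n$ at distance $\sigma_{n+1}$.*

In Theorem 2.1 we may take the coefficients of $\phi$ real, by averaging $\phi(z)$ and $\overline{\phi(\bar z)}$. Theorem 2.2 holds with the same constant for vector-valued functions: apply it to the inner product with a complex Gaussian vector and take expectations. In Theorem 2.3, uniqueness makes the approximant of a real matrix real. By Kronecker's theorem, that approximant is the Hankel matrix of a stable system of order at most $n$.

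The letter $c$ denotes a large absolute constant that may change between occurrences.

## 3 Contributions

Write $\vartheta=\vartheta(\rho)=\frac2\pi\arccos\rho$. The following statements concern the model of Section 4 and omit logarithmic factors.

- For all $k,m,p$, we estimate $M_k$ with error $\sqrt{\tau/T}+(n\tau/T)^\vartheta$, whenever this is small (Theorem 5.1). The bound does not involve the spectral radius or the gaps among $\sigma_1,\dots,\sigma_k$.

- Both terms are necessary already for $k=m=p=1$, when $n$ is at least a multiple of $\log^2T$ and $n\tau\le T$ (Theorem 5.2). In this range, accuracy $\epsilon$ costs $\tau(\epsilon^{-2}+n\epsilon^{-1/\vartheta})$ samples. In particular, the order $n$ cannot be removed from the sample complexity.

- In the same range, with $\tau$ fixed, the same rate is minimax for the $\mathcal H_\infty$ error of the reduced model (Corollary 5.1 and Theorem 5.2(c)). If $\rho<1/\sqrt2$, the rate is $T^{-1/2}$ up to $n\approx T^{1-1/(2\vartheta)}$. If $\rho>1/\sqrt2$, this rate is lost already when $n$ is of order $\log^2T$.

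## 4 Problem Formulation and Discussion

### 4.1 Data Generation

We observe $(u_t,y_t)_{t=1}^T$, starting from $x_1=0$. Thus $y_t=\sum_{j=0}^{t-2}g_ju_{t-1-j}+v_t$, where $v$ collects the process and output noise.

**Assumption 1.** The vector $(v_1,\dots,v_T)$ is centered Gaussian with covariance at most $\nu^2I$. The inputs are i.i.d. $\mathcal N(0,I_m)$ and independent of $v$.

**Assumption 2.** For some $\gamma>0$, $\rho\in(0,1)$ and integer $\tau\ge1$,
$$\sigma_1\le1,\qquad\sigma_k-\sigma_{k+1}\ge\gamma,\qquad\|H_\tau\|\le\rho\,\sigma_k.$$

Let $\mathcal M(n,\tau,\rho,\gamma)$ be the set of stable systems of order at most $n$ that satisfy Assumption 2.

**Remark 1.** The first condition is a normalization, and the second makes $M_k$ well defined. The third says that the slow dynamics are weaker than those we keep. Every stable system with $\sigma_k>0$ satisfies it for some $\tau$. For fixed $\tau$, it allows poles arbitrarily close to the unit circle.

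Besides $k$, the estimator has one tuning parameter, an integer
$$\Lambda\ge c_0\max\{\log T,\ m,\ p,\ k,\ \nu,\ 1/\gamma,\ 1/\rho,\ 1/(1-\rho)\}, \tag{2}$$
where $c_0$ is a large absolute constant. If the other quantities in (2) are fixed, then $\Lambda=\lceil c_0\log T\rceil$ is valid for large $T$. We write $x\lesssim y$ for $x\le\Lambda^cy$. The powers of $\Lambda$ have not been optimized.

| Quantity | Definition |
|---|---|
| Number of iterations and batch size | $L=\Lambda^3$, $\ N=\lfloor T/(4L+4)\rfloor$ |
| Hankel sizes | $d=\lfloor T/\Lambda^{43}\rfloor$, $\ D=\Lambda^{11}d$ |
| Taper | $\chi_j=\min\{1,(D-\lvert j\rvert)_+/(D-2d)\}$ |
| Tail energy | $\mathcal E=\sum_{j\ge d}\lVert g_j\rVert_F^2$ |
| Error levels | $\varepsilon_{\rm tr}=(\tau/T+\tau\mathcal E)^\vartheta$, $\ \varepsilon=\sqrt{\tau/T}+\varepsilon_{\rm tr}$ |

Throughout Sections 5.1–5.3 and Appendices A–D we impose Assumptions 1 and 2, condition (2), and
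$$\Lambda^{c_1}\varepsilon\le1, \tag{3}$$
where $c_1$ is a large absolute constant. In particular $d\ge1$.

## 5 Algorithmic Details

The estimator has three steps.

(a) Split the trajectory into batches, and estimate a Hankel matrix of size nearly $T$ from each batch.

(b) Refine a pilot singular subspace twice, by power iterations on disjoint sets of batches.

(c) Apply the formulas of Definition 1, taking every inner product between the two refinements.

### 5.1 Hankel Matrix Estimation

**Algorithm 1 (TaperedHankel).** For $l=0,\dots,2L+1$, return
$$\hat g^l_j=\frac{\chi_j}N\sum_{t=2Nl+1}^{2Nl+N}y_{t+j+1}u_t^\top\quad(0\le j<D),\qquad \hat g^l_j=0\quad(j\ge D).$$

Put $\tilde g_j=\chi_jg_j$ and $\xi^l=\hat g^l-\tilde g$. A tilde marks objects built from $\tilde g$. Let $\mathcal F_l$ be generated by the whole noise sequence and the inputs up to time $2Nl$. The estimates from earlier batches are $\mathcal F_l$-measurable.

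**Lemma 5.1.** *There is an event $\Omega$ of probability at least $1-T^{-2}$ on which $\|\xi^l\|_\infty\le\Lambda^{-10}$ for all $l$. Moreover, for any $\mathcal F_l$-measurable matrices $K_j$, the inequality*
$$\Big|\sum_{j<D}\operatorname{tr}(K_j^\top\xi_j^l)\Big|\le\frac{\Lambda^3}{\sqrt N}\Big(\sum_{j<D}\|K_j\|_F^2\Big)^{1/2} \tag{4}$$
*holds on $\Omega$ outside a set of probability at most $T^{-10}$.*

The proof is in Appendix C. The noise is only logarithmically small in norm, but it is of size nearly $T^{-1/2}$ in any direction chosen beforehand.

### 5.2 Subspace Refinement

**Algorithm 2 (TwoChains).**

1. Compute the pilot $Z=W_{\hat g^0}$ by an SVD.
2. Compute $Q_1=\mathbf H(\hat g^L)\cdots\mathbf H(\hat g^1)Z$ and $Q_2=\mathbf H(\hat g^{2L})\cdots\mathbf H(\hat g^{L+1})Z$.
3. Return $W_i=Q_i(Z^\top Q_i)^{-1}=\operatorname{diag}(U_i,V_i)$ for $i=1,2$.

The matrices $W_i$ need not be accurate to order $\varepsilon$. We use them only through four small matrices:
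$$\mathcal D(W_1,W_2,\mathbf K)=\big(W_2^\top W_1,\ \ W_2^\top\mathbf KW_1,\ \ W_2^\top SW_1,\ \ \iota^\top W_1\big).$$
We abbreviate $\mathcal D(X,X,\mathbf K)$ to $\mathcal D(X,\mathbf K)$. The norm of such a tuple is the largest norm of its components. A *change of basis* is a matrix $\operatorname{diag}(R_U,R_V)$ with $k\times k$ blocks and singular values in $[0.9,1.1]$.

**Proposition 5.1** (Estimation error). *With probability at least $1-1/T$, there is a change of basis $R_1$ such that*
$$\big\|\mathcal D(W_1,W_2,\mathbf H(\hat g^{2L+1}))-\mathcal D(\tilde WR_1,\tilde{\mathbf H})\big\|\lesssim\varepsilon.$$

**Proposition 5.2** (Truncation error). *There is a change of basis $R_0$ such that*
$$\big\|\mathcal D(\tilde W,\tilde{\mathbf H})-\mathcal D(WR_0,\mathbf H)\big\|\lesssim\varepsilon_{\rm tr}.$$
*In particular $\|\tilde\Sigma-\Sigma\|\lesssim\varepsilon_{\rm tr}$. This holds for every compact Hankel matrix satisfying Assumption 2, (2) and (3).*

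The proofs are in Appendices D and B. Both rest on the fact that the leading singular vectors are bounded in $L^q$ whenever $\sin(\pi/q)>\rho$.

### 5.3 Parameter Recovery

**Algorithm 3 (Realize).**

1. Set $\Gamma_U=\frac12(U_1^\top U_2+U_2^\top U_1)$ and $\Gamma_V=\frac12(V_1^\top V_2+V_2^\top V_1)$.
2. Compute the SVD $\Gamma_U^{-1/2}U_2^\top H(\hat g^{2L+1})V_1\Gamma_V^{-1/2}=O_1\hat\Sigma O_2^\top$.
3. Set $\hat U_i=U_i\Gamma_U^{-1/2}O_1$ and $\hat V_1=V_1\Gamma_V^{-1/2}O_2$.
4. Return $\hat\Sigma$ and
$$\hat A=\hat\Sigma^{-1/2}\hat U_2^\top S\hat U_1\hat\Sigma^{1/2},\qquad\hat B=\hat\Sigma^{1/2}\hat V_1^\top\iota,\qquad\hat C=\iota^\top\hat U_1\hat\Sigma^{1/2}.$$

All matrices involved have at most $(m+p)D$ nonzero rows, so the running time is polynomial.

**Theorem 5.1.** *Suppose Assumptions 1 and 2 and conditions (2) and (3) hold. With probability at least $1-1/T$, Algorithms 1–3 are well defined and*
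$$\operatorname{dist}(\hat M,M_k)\le\Lambda^{c_1}\varepsilon.$$
*For every system in $\mathcal M(n,\tau,\rho,\gamma)$,*
$$\varepsilon\le\Lambda^{44}\left[\sqrt{\frac\tau T}+\Big(\frac{n\tau}T\Big)^{\frac2\pi\arccos\rho}\right].$$
*In the last bound, $n$ may be replaced by $1+\sum_i\sigma_i^2$.*

**Corollary 5.1.** *There is an absolute constant $c_2$ with the following property. On the event of Theorem 5.1, if $\Lambda^{c_2/\vartheta}\tau^4\varepsilon\le1$, then $\hat A$ is stable and*
$$\sup_{|z|=1}\big\|\hat C(zI-\hat A)^{-1}\hat B-C_k(zI-A_k)^{-1}B_k\big\|\le\Lambda^{c_2/\vartheta}\tau^4\varepsilon.$$

Both statements are proved in Appendix D.

### 5.4 Lower Bound

Call an input rule *active* if $u_t$ may depend on past data, subject to $\mathbb E\sum_{t\le T}u_t^2\le T$ under every system. White inputs are a special case. We write $c_\rho$ for a large constant depending only on $\rho$.

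**Theorem 5.2.** *Let $k=m=p=1$, $\rho\in(0,1)$ and $0<\gamma\le(1-\rho)/4$, and let the $v_t$ be i.i.d. $\mathcal N(0,1)$. Suppose $T\ge c_\rho$, $n\ge c_\rho\log^2T$ and $n\tau\le T$. In each case below, every estimator has at least the stated error, with probability at least $1/3$, on some system in $\mathcal M(n,\tau,\rho,\gamma)$.*

*(a) For $\sigma_1$, under any active input: $\ (n\tau/T)^\vartheta/(c_\rho\log^4T)$.*

*(b) For $\sigma_1$, under white Gaussian input: $\ \sqrt{\tau/T}/(c_\rho\log T)$.*

*(c) For the first Markov parameter $C_1B_1$ of the reduced model, under any active input: $\ \big(T^{-1/2}+(n/T)^\vartheta\big)/\log^{c_\rho}T$.*

The proof, in Appendix E, adds to Example 1 a pulse that arrives just after the experiment ends. With $n$ states the pulse can have width about $T/n$. It then moves $\sigma_1$ by about the energy of the singular vector beyond lag $T/n$.

**Remark 2.** The two indistinguishable systems used for (a) are at Hankel distance at least $1/(c_\rho\log T)$. So on this class the Hankel matrix itself cannot be estimated in operator norm at any polynomial rate.

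## 6 Discussion

A balanced truncation can be learned long before the Hankel matrix that defines it. The price of the unresolved dynamics is an exponent, which is set by their strength relative to the last retained singular value.

Several questions remain open. Our logarithmic factors are large, and we do not claim that the tuning in Section 4 is practical. The dependence on $\gamma,\nu,m,p,k$ is polynomial but is not shown to be sharp. The lower bound does not cover orders below $\log^2T$. Finally, the class is normalized in Hankel norm, and the DC gain of the hard systems grows with $T$. A fixed $\mathcal H_\infty$ bound might improve the exponent.

## References

- V. M. Adamjan, D. Z. Arov and M. G. Krein. Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem. *Math. USSR Sbornik* 15, 1971.
- B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. *SIAM J. Matrix Anal. Appl.* 38, 2017.
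- P. Bickel and Y. Ritov. Estimating integrated squared density derivatives. *Sankhyā A* 50, 1988.
- B. Djehiche and O. Mazhar. Efficient learning of hidden state LTI state space models of unknown order. arXiv:2202.01625, 2022.
- M. Hardt and E. Price. The noisy power method. *NeurIPS*, 2014.
- H. Helson and G. Szegő. A problem in prediction theory. *Ann. Mat. Pura Appl.* 51, 1960.
- B. Hollenbeck and I. Verbitsky. Best constants for the Riesz projection. *J. Funct. Anal.* 175, 2000.
- G. Keller and C. Liverani. Stability of the spectrum for transfer operators. *Ann. Scuola Norm. Sup. Pisa* 28, 1999.
- V. Koltchinskii and D. Xia. Perturbation of linear forms of singular vectors under Gaussian noise. *High Dimensional Probability VII*, 2016.
- S. Y. Kung. A new identification and model reduction algorithm via singular value decompositions. *Asilomar Conference*, 1978.
- H. Lee. Improved rates for prediction and identification of partially observed linear dynamical systems. *ALT*, 2022.
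- W. Newey and J. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138, 2018.
- S. Oymak and N. Ozay. Non-asymptotic identification of LTI systems from a single trajectory. arXiv:1806.05722, 2018.
- V. Peller. *Hankel Operators and Their Applications*. Springer, 2003.
- M. Rosenblum. On the Hilbert matrix, I and II. *Proc. Amer. Math. Soc.* 9, 1958.
- T. Sarkar, A. Rakhlin and M. Dahleh. Nonparametric finite time LTI system identification. arXiv:1902.01848, 2019.
- L.-H. Zhang and R.-C. Li. Quality of approximate balanced truncation. arXiv:2406.05665, 2024.

## A Integrability of the Singular Vectors

Set $\kappa=\Lambda^{-2}$ and $\zeta=\Lambda^{-10}$. Define $q>2$ and $\theta$ by
$$\sin\frac\pi q=\frac\rho{1-\kappa},\qquad\theta=1-\frac2q=\frac2\pi\arccos\frac\rho{1-\kappa}.$$
By (2), $\theta\ge2/\Lambda$ and $0\le\vartheta-\theta\le1/\Lambda$. Put $\delta=(\tau/T+\tau\mathcal E)^{\theta/2}$. Since $T^{1/\Lambda}\le e$,
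$$\delta^2\le3\varepsilon_{\rm tr},\qquad(\tau/T)^{\min(1/2,\theta)}\le3\varepsilon. \tag{5}$$

Define
$$[a]=\tau^{-\theta/2}\|a\|_q,\qquad\|a\|_*=\max\{\|a\|,[a]\}.$$
If $a$ is supported on its first $s$ entries, then $\|a\|_\infty\le\sqrt s\|a\|$, and hence
$$\|a\|_r\le s^{1/2-1/r}\|a\|\qquad(r\ge2). \tag{6}$$
For $s=\tau$ this gives $[a]\le\|a\|$. The operators $S$ and $S^\top$ have norm at most 2 for $\|\cdot\|_*$.

Let $\mu=(1-\kappa/2)\sigma_k$ and $\mu'=(1-\kappa/4)\sigma_k$. Since $\sigma_k\ge\gamma$,
$$\sigma_k-\mu'=\mu'-\mu\ge8\Lambda^{-3},\qquad\mu/\mu'\le1-\kappa/4,\qquad\sum_{j\ge0}(j+1)(\mu/\mu')^j\lesssim1. \tag{7}$$
Call $f$ *admissible* if $H(f)$ is compact and
$$\|H(f)\|\le2,\quad\|H_\tau(f)\|\le\mu\sin(\pi/q),\quad\sigma_{k+1}(H(f))\le\mu,\quad\sigma_k(H(f))\ge\mu'.$$
By Assumption 2 and (2), $g$ satisfies each of these inequalities with a margin of at least $\Lambda^{-4}$. Put $P_f=I-W_fW_f^\top$. This projection commutes with $\mathbf H(f)$.

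**Lemma A.1.** *Let $f$ and $f'$ be admissible. Then:*

*(i) $[\mathbf H(f)a]\le\mu[a]+4\|a\|$.*

*(ii) $\|W_f\|_*\le\Lambda^3$.*

*(iii) $\|P_f\mathbf H(f)^ja\|_*\lesssim(j+1)\mu^j\|a\|_*$ for all $j\ge0$.*

*(iv) We have*
$$P_fW_{f'}=\sum_{j\ge0}P_f\mathbf H(f)^j\,\mathbf H(f'-f)\,W_{f'}\boldsymbol\Sigma_{f'}^{-j-1},$$
*and hence $\|P_fW_{f'}\|\le\Lambda^3\|\mathbf H(f'-f)W_{f'}\|$.*

*Proof.* Apply Theorem 2.1 to $H_\tau(f)$ and multiply the resulting function by $z^\tau$. This gives $\phi$ with $\phi_j=f_j$ for $j\ge\tau$ and $\|\phi\|_\infty\le\mu\sin(\pi/q)$. By Theorem 2.2, $\mathbf H(\phi)$ has norm at most $\mu$ on $L^q$, and also on $L^2$. The difference $\mathbf J=\mathbf H(f)-\mathbf H(\phi)$ has norm at most 4, and its range is supported on the first $\tau$ entries. Thus $[\mathbf Ja]\le4\|a\|$, which proves (i).

Iterating $W_f=(\mathbf H(\phi)+\mathbf J)W_f\boldsymbol\Sigma_f^{-1}$ gives
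$$W_f=\sum_{j\ge0}\mathbf H(\phi)^j\,\mathbf JW_f\boldsymbol\Sigma_f^{-j-1}.$$
The series converges in $L^2$ and in $L^q$, and $[W_f]\le4/(\mu'-\mu)$. This proves (ii).

For (iii), let $a^{(j)}=P_f\mathbf H(f)^ja$. Then $\|a^{(j)}\|\le\mu^j\|a\|$, and (ii) gives $[a^{(0)}]\le(1+\Lambda^3)\|a\|_*$. By (i) and induction, $[a^{(j)}]\le\mu^j[a^{(0)}]+4j\mu^{j-1}\|a\|$.

For (iv), the matrix $E=P_fW_{f'}$ satisfies
$$E=\big(P_f\mathbf H(f)E+P_f\mathbf H(f'-f)W_{f'}\big)\boldsymbol\Sigma_{f'}^{-1}.$$
Iterate, using $\|P_f\mathbf H(f)\|\le\mu$ and (7). ∎

## B Truncation Error: Proof of Proposition 5.2

We have $\chi_j=\big((D-|j|)_+-(2d-|j|)_+\big)/(D-2d)$. So the $\chi_j$ are the Fourier coefficients of a difference $\varphi$ of two scaled Fejér kernels, and
$$\|\varphi\|_1\le\frac{D+2d}{D-2d}\le1+\zeta.$$
Tapering therefore has norm at most $1+\zeta$ on every $L^r$. The same bound holds for the map $(X_{ij})\mapsto(\chi_{s+i+j}X_{ij})$ on bounded block matrices. Indeed, this map is the integral of $\varphi(z)\bar z^s\operatorname{diag}(\bar z^i)X\operatorname{diag}(\bar z^j)$ over the circle.

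Let $\mathbf F=\mathbf H-\tilde{\mathbf H}$, and let $\Pi$ project onto the entries of index greater than $d$.

**Lemma B.1.** *For every sequence $a$,*
$$\|\mathbf Fa\|+\|S^d\mathbf Ha\|+\|S^d\tilde{\mathbf H}a\|\lesssim\delta\|a\|_*.$$

*Proof.* Let $f(z)=\sum_{j\ge d}g_jz^j$. Since $\|H_d\|\le1$, Theorem 2.1 gives $f=z^d\mathcal P_+\phi$ with $\|\phi\|_\infty\le1$. Theorem 2.2, applied with the Frobenius norm, gives $\|f\|_{2\Lambda}\le\Lambda\sqrt m$. Also $\|f\|_2^2\le\mathcal E$.

Let $r=2/\theta\le\Lambda$, so that $1/r+1/q=1/2$. By Hölder's inequality, $\|f\|_r\le\|f\|_2^{\theta'}\|f\|_{2\Lambda}^{1-\theta'}$, where $\theta-1/\Lambda\le\theta'\le\theta$. Since $T^{1/\Lambda}\le e$, this yields $\|f\|_r\lesssim(\mathcal E+1/T)^{\theta/2}$. Therefore
$$\|\mathbf H(f)a\|\le\|f\|_r\|a\|_q\lesssim\delta\|a\|_*.$$
The same bound holds for the tapered function $\tilde f$. To finish, note that $\mathbf F=\mathbf H(f-\tilde f)$, $S^d\mathbf H=S^d\mathbf H(f)$ and $S^d\tilde{\mathbf H}=S^d\mathbf H(\tilde f)$. ∎

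**Lemma B.2.** *We have $\sigma_k(\tilde H)\ge\sigma_k-\zeta$. Moreover, $\tilde g+\xi$ is admissible for every real matrix polynomial $\xi$ with $\|\xi\|_\infty\le\zeta$.*

*Proof.* Use Lemmas A.1(ii) and B.1 together with $W=\mathbf HW\boldsymbol\Sigma^{-1}$. They give $\|\mathbf FW\|+\|S^dW\|\lesssim\delta$. By (3) and (5), both norms are at most $\zeta/2$. Hence $\sigma_k(\tilde H)\ge\sigma_{\min}(\tilde HV)\ge\sigma_k-\zeta$.

The matrix $H'=(I-\Pi)U\Sigma V^\top(I-\Pi)$ has rank at most $k$. It is unchanged by tapering, because $\chi_j=1$ for $j\le2d$. Thus
$$\sigma_{k+1}(\tilde H)\le(1+\zeta)\|H-H'\|\le(1+\zeta)(\sigma_{k+1}+2\|\Pi W\|)\le\sigma_{k+1}+3\zeta.$$
Also $\|\tilde H\|\le\|H\|+\zeta$ and $\|\tilde H_\tau\|\le\|H_\tau\|+\zeta$. Adding $\xi$ changes each of the four quantities by at most $\zeta$. Finally, $4\zeta$ is below the margin $\Lambda^{-4}$. ∎

*Proof of Proposition 5.2.* Define $\|a\|_{**}=\|a\|_*+\|\Pi a\|/\delta$. Since $(I-\Pi)\mathbf F(I-\Pi)=0$, we have $\mathbf F=\Pi\mathbf F+\mathbf F\Pi-\Pi\mathbf F\Pi$. Lemma B.1 and $\|\mathbf F\|\le3$ then give
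$$|a^\top\mathbf Fb|\lesssim\delta^2\|a\|_{**}\|b\|_{**}. \tag{8}$$
By Lemmas A.1 and B.1, $\|\mathbf Ha\|_{**}+\|\tilde{\mathbf H}a\|_{**}\lesssim\|a\|_*$. With the eigenvector equations and $\|S^dW\|\lesssim\delta$, this shows that each of $W$, $\tilde W$, $SW$, $S^\top W$ and $\iota$ has $\|\cdot\|_{**}\lesssim1$.

Write $\tilde W=WR_0+E$, where $R_0=W^\top\tilde W$ and $E=P_g\tilde W$. Lemmas A.1(iv) and B.1 give $\|E\|\lesssim\delta$. Since $R_0^\top R_0=I-E^\top E$, the matrix $R_0$ is a change of basis.

For a sequence $a$, put $a^{(j)}=P_g\mathbf H^ja$. Then $\|a^{(0)}\|_{**}\lesssim\|a\|_{**}$. For $j\ge1$, Lemma A.1(iii) gives $\|a^{(j)}\|_{**}\lesssim\|a^{(j-1)}\|_*\lesssim j\mu^j\|a\|_*$. By Lemma A.1(iv), (8) and (7),
$$\|a^\top E\|\le\sum_{j\ge0}\|a^{(j)\top}\mathbf F\tilde W\|\,\mu'^{-j-1}\lesssim\delta^2\|a\|_{**}. \tag{9}$$

The four components of $\mathcal D(\tilde W,\tilde{\mathbf H})-\mathcal D(WR_0,\mathbf H)$ are
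$$E^\top E,\qquad E^\top\mathbf HE-\tilde W^\top\mathbf F\tilde W,\qquad R_0^\top W^\top SE+E^\top SWR_0+E^\top SE,\qquad\iota^\top E.$$
By (8) and (9), each has norm $\lesssim\delta^2\le3\varepsilon_{\rm tr}$. The first two show that $R_0$ is orthogonal and $\tilde{\boldsymbol\Sigma}=R_0^\top\boldsymbol\Sigma R_0$, up to errors of this size. This gives the claim about $\tilde\Sigma$. ∎

## C Noise Analysis: Proof of Lemma 5.1

The polynomial $\sum_{j<T}g_jz^j$ is the convolution of the function from Theorem 2.1 with a shifted Dirichlet kernel. So the Toeplitz matrix mapping inputs to outputs over $T$ steps has norm $\beta\le c\log T$. We also use a consequence of Bernstein's inequality: the supremum on the circle of a polynomial of degree below $s$ is at most twice its maximum over $8s$ equally spaced points.

Stack the $2N$ inputs and outputs of batch $l$ as $\mathbf u$ and $\mathbf y$. Then $\mathbf y=\mathbf r+\mathcal T\mathbf u$, where $\|\mathcal T\|\le\beta$. The vector $\mathbf r$ is $\mathcal F_l$-measurable and Gaussian, with covariance at most $(\nu^2+\beta^2)I$. Gaussian tail bounds on the grid give $\|\mathbf r\|_\infty\le\Lambda^2\sqrt N$ for all batches, with probability at least $1-T^{-3}$.

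We have $\sum_j\operatorname{tr}(K_j^\top\hat g_j^l)=N^{-1}\mathbf y^\top\mathcal K\mathbf u$. Here $\mathcal K$ has the block $\chi_jK_j$ in position $(t+j+1,t)$, for the first $N$ times $t$ of the batch. The conditional mean of this expression is $\sum_j\operatorname{tr}(K_j^\top\tilde g_j)$.

Write $|K|^2=\sum_{j<D}\|K_j\|_F^2$. Then $\|\mathcal T^\top\mathcal K\|_F\le\beta\sqrt N|K|$, and Parseval's identity gives $\|\mathcal K^\top\mathbf r\|\le|K|\,\|\mathbf r\|_\infty$. Condition on $\mathcal F_l$, and apply the Gaussian tail bound and the Hanson–Wright inequality. With probability at least $1-4e^{-\Lambda}$, the deviation from the mean is at most
$$N^{-1}\big(\sqrt{2\Lambda}\,\|\mathcal K^\top\mathbf r\|+c\Lambda\|\mathcal T^\top\mathcal K\|_F\big).$$
This proves (4) on the event that bounds $\mathbf r$.

Now apply (4) to the real and imaginary parts of each entry of $\xi^l(z)$, at $8D$ grid points. A union bound gives $\|\xi^l\|_\infty\le\Lambda^4\sqrt{D/N}\le\Lambda^{-10}$ for all $l$. Let $\Omega$ be the intersection of these events. ∎

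**Lemma C.1.** *Let $a,b$ be $\mathcal F_l$-measurable sequences. On $\Omega$, outside a set of probability at most $T^{-10}$,*
$$|a^\top\mathbf H(\xi^l)b|\lesssim\varepsilon\|a\|_*\|b\|_*.$$

*Proof.* Split $a=(a',a'')$ and $b=(b',b'')$ into their $\mathbb R^p$ and $\mathbb R^m$ parts. Then $a^\top\mathbf H(\xi^l)b=\sum_j\operatorname{tr}(K_j^\top\xi_j^l)$, where
$$K(z)=a'(z)b''(z)^\top+b'(z)a''(z)^\top,\qquad\|K(z)\|_F\le|a(z)||b(z)|.$$
If $\theta\ge1/2$, then $q\ge4$, and interpolation gives $\|a\|_4\le\tau^{1/4}\|a\|_*$. So $|K|\le\sqrt\tau\|a\|_*\|b\|_*$.

If $\theta<1/2$, pair $K$ with a polynomial of degree below $D$ and unit $L^2$ norm. By (6), this polynomial has $L^{1/\theta}$ norm at most $D^{1/2-\theta}$. Hölder's inequality gives $|K|\le D^{1/2-\theta}\tau^\theta\|a\|_*\|b\|_*$.

In both cases the claim follows from (4), (5) and $D\le T\lesssim N$. ∎

## D Error Analysis for Theorem 5.1

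*Proof of Proposition 5.1.* Work on $\Omega$. By Lemma B.2, $\tilde g$ and all the $\hat g^l$ are admissible. Lemma A.1 gives $\|Z\|_*\le\Lambda^3$ and $\|\tilde PZ\|\le\Lambda^{-7}$, where $\tilde P=P_{\tilde g}$. Hence $R_1=(Z^\top\tilde W)^{-1}$ is a change of basis.

*Step 1: the iterates stay bounded.* Consider the first chain. Put $\Xi_l=\mathbf H(\xi^l)$ and $X_0=Z(\tilde W^\top Z)^{-1}$, and define
$$G_l=\tilde W^\top\mathbf H(\hat g^l)X_{l-1},\qquad X_l=\mathbf H(\hat g^l)X_{l-1}G_l^{-1}.$$
Then $\tilde W^\top X_l=I$, so $X_l=\tilde W+E_l$ with $E_l=\tilde PX_l$. Moreover,
$$G_l=\tilde{\boldsymbol\Sigma}+\tilde W^\top\Xi_lX_{l-1},\qquad E_l=\tilde P\big(\tilde{\mathbf H}E_{l-1}+\Xi_lX_{l-1}\big)G_l^{-1}. \tag{10}$$

We claim that $\|E_l\|\le\Lambda^{-6}$ and $[X_l]\le\Lambda^4$ for all $l$. This holds for $l=0$. If it holds for $l-1$, then $\|X_{l-1}\|\le2$, and $\sigma_{\min}(G_l)\ge\sigma_k-3\zeta\ge\mu'$. By (10), Lemma A.1(i) and (7),
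$$\|E_l\|\le\frac{\mu\Lambda^{-6}+2\zeta}{\mu'}\le\Lambda^{-6},\qquad[X_l]\le\frac{\mu\Lambda^4+8}{\mu'}\le\Lambda^4.$$

*Step 2: the error is small in predetermined directions.* Let $a$ be a sequence determined before the chain starts, and put $a^{(j)}=\tilde P\tilde{\mathbf H}^ja$. Unrolling (10) gives
$$\|a^\top E_L\|\le(\mu/\mu')^L\|a\|+\sum_{l=1}^L\big\|a^{(L-l)\top}\Xi_lX_{l-1}\big\|\,\mu'^{-(L-l+1)}.$$
The first term is at most $e^{-\Lambda/4}\|a\|\le\|a\|/T$. In the sum, both $a^{(L-l)}$ and $X_{l-1}$ are $\mathcal F_l$-measurable. Lemmas C.1 and A.1(iii), together with (7), therefore give
$$\|a^\top E_L\|\lesssim\varepsilon\|a\|_*. \tag{11}$$
Steps 1 and 2 apply equally to the second chain. There, $a$ may depend on the first chain.

*Step 3: cross products.* Denote the two final iterates by $X'=\tilde W+E'$ and $X''=\tilde W+E''$. For $\mathbf K\in\{I,S,\tilde{\mathbf H}\}$,
$$X''^\top\mathbf KX'-\tilde W^\top\mathbf K\tilde W=(\mathbf K^\top\tilde W)^\top E'+E''^\top(\mathbf KX').$$
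Both $\mathbf K^\top\tilde W$ and $\mathbf KX'$ have $\|\cdot\|_*\lesssim1$. So (11) bounds the right side by $\lesssim\varepsilon$. It gives the same bound for $\iota^\top E'$, $Z^\top E'$ and $Z^\top E''$. Lemma C.1 gives it for $X''^\top\Xi_{2L+1}X'$.

Finally, $W_1=X'(Z^\top X')^{-1}$ and $W_2=X''(Z^\top X'')^{-1}$. Both inverses are within $\lesssim\varepsilon$ of $R_1$. This proves the stated bound. Lemma C.1 was used at most $\Lambda^c\le T$ times, so the total failure probability is at most $1/T$. ∎

*Proof of Theorem 5.1.* Write $\approx$ for equality up to an error $\lesssim\varepsilon$. Propositions 5.1 and 5.2 give
$$\mathcal D(W_1,W_2,\mathbf H(\hat g^{2L+1}))\approx\mathcal D(WR,\mathbf H),\qquad R=R_0R_1=\operatorname{diag}(R_U,R_V).$$
On symmetric matrices with spectrum in $[\gamma^2/4,4]$, the maps $X\mapsto X^{\pm1/2}$ have Lipschitz constants $\lesssim1$. We have $\Gamma_U\approx R_U^\top R_U$, so $\Gamma_U$ is positive definite by (3). Hence $R_U\Gamma_U^{-1/2}O_1\approx O_U$, where $O_U=R_U(R_U^\top R_U)^{-1/2}O_1$ is orthogonal. Define $O_V$ in the same way. Then
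$$\hat\Sigma\approx O_U^\top\Sigma O_V,\qquad\hat U_2^\top S\hat U_1\approx O_U^\top U^\top SUO_U,\qquad\iota^\top\hat U_1\approx\iota^\top UO_U,\qquad\iota^\top\hat V_1\approx\iota^\top VO_V.$$
The first relation gives $\hat\Sigma^2=\hat\Sigma\hat\Sigma^\top\approx O_U^\top\Sigma^2O_U$. Taking square roots, $\hat\Sigma\approx O_U^\top\Sigma O_U$. It follows that $O_V\approx O_U$ and $\hat\Sigma^{\pm1/2}\approx O_U^\top\Sigma^{\pm1/2}O_U$. Substituting into Algorithm 3 proves the first claim, with $O=O_U$.

For the second claim, note that
$$(d+1)\mathcal E\le\sum_j(j+1)\|g_j\|_F^2=\sum_i\sigma_i^2\le n,\qquad d+1\ge T/\Lambda^{43}.\qquad∎$$

*Proof of Corollary 5.1.* Let $F=U^\top SU$, and let $a=U\alpha$ for a complex unit vector $\alpha$. Then $\alpha^*F\alpha=\int\bar z\,|a(z)|^2$ and $\int|a|^2=1$. By Lemma A.1(ii) and Hölder's inequality, an arc of measure $\ell$ carries at most $4\Lambda^6(\tau\ell)^\theta$ of this mass.

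For $\ell=(8\Lambda^6)^{-1/\theta}/\tau$, every such arc carries at most half of the mass. Hence the numerical radius of $F$ is at most $1-\ell^2/c$. Since $A_k=\Sigma^{-1/2}F\Sigma^{1/2}$ and $\theta\ge\vartheta/2$,
$$\sup_{|z|\ge1}\|(zI-A_k)^{-1}\|\le\Lambda^{c/\vartheta}\tau^2.$$
Also $\|B_k\|,\|C_k\|\le1$. The corollary now follows from Theorem 5.1 and the Neumann series for $(zI-\hat A)^{-1}$. ∎

## E Lower Bound: Proof of Theorem 5.2

We use two-point comparisons. If two systems generate data laws at total variation distance at most $1/3$, then every estimator misses by half their separation, with probability at least $1/3$, under one of them. By the chain rule, the Kullback–Leibler divergence between the laws for $g$ and $g'$ is
$$\tfrac12\,\mathbb E\sum_{t\le T}\Big|\sum_j(g_j-g_j')u_{t-1-j}\Big|^2. \tag{12}$$
Set $\tau_0=\max\{1,\lfloor\tau/\log T\rfloor\}$ and $\alpha=1-1/\tau_0$. Then $\alpha^\tau\le1/T$.

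### E.1 Proof of (b)

Take $g_j=\sigma(1-\alpha^2)\alpha^j$, with $\sigma=1/2$ or $\sigma=1/2+\frac14\sqrt{\tau_0/T}$. Both systems belong to the class and have $\sigma_1=\sigma$. Under white input, (12) is at most $1/16$, and Pinsker's inequality proves (b).

With $\tau_0$ replaced by 1, the bound on (12) holds for every active input, and $C_1B_1=\sigma$. This gives the term $T^{-1/2}$ in (c).

### E.2 Proof of (a)

*Step 1: the base system.* Put $h=1/\log T$ and $\rho_0=(1-h)\rho$. Define $\lambda\in(0,1/2)$ by $\sin\pi\lambda=\rho_0$. Then $\vartheta\le1-2\lambda\le\vartheta+c_\rho h$. With $e_x=(x^j)_{j\ge0}$, let
$$H^\star=\Big(\frac{\rho_0}{\pi(i+j+\lambda)}\Big)_{i,j\ge0}=\frac{\rho_0}\pi\int_0^1e_xe_x^\top\,x^{\lambda-1}\,dx.$$
Let $\psi^\star$ be the unit vector proportional to $(1-z)^{-\lambda}$. The beta integral
$$\int_0^1x^{i+\lambda-1}(1-x)^{-\lambda}dx=\frac\pi{\sin\pi\lambda}\cdot\frac{\Gamma(i+\lambda)}{\Gamma(\lambda)\,i!}$$
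shows that $H^\star\psi^\star=\psi^\star$. Hilbert's inequality gives $\|H^\star_1\|\le\rho_0$. Deleting one row is a rank-one change, so $\sigma_2(H^\star)\le\rho_0$. Hence $\|H^\star\|=1$.

Define $H^\circ$ by stopping the integral at $1-\delta_0$, where $\delta_0=T^{-20/\vartheta}$. Then $H^\circ$ is compact, $0\preceq H^\circ\preceq H^\star$, and $\|H_1^\circ\|\le\rho_0$. Moreover $\psi^{\star\top}(H^\star-H^\circ)\psi^\star\le c_\rho\delta_0^{1-2\lambda}$, so
$$\|H^\circ\psi^\star-\psi^\star\|\le c_\rho T^{-10}. \tag{13}$$

Cover $[0,1-\delta_0]$ by at most $c_\rho\log T$ intervals $[1-2^{-i},1-2^{-i-1}]$. On the disc of radius $2^{-i-1}$ about the midpoint of such an interval, the map $x\mapsto e_x$ is analytic and has norm at most $2\delta_0^{-1/2}$. On the interval itself, its Taylor polynomial of degree $J$ therefore has error at most $c\,2^{-J}\delta_0^{-1/2}$. Take $J=\lceil c_\rho\log T\rceil$, and project onto the span of the coefficients of these polynomials. This shows that $H^\circ$ is within $T^{-10}$ of a matrix of rank at most $c_\rho\log^2T$. By the assumption on $n$, this rank is at most $n/2-1$.

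*Step 2: slowing down.* The map
$$(\mathcal Ua)(z)=\frac{\sqrt{1-\alpha^2}}{1-\alpha z}\,a\Big(\frac{z-\alpha}{1-\alpha z}\Big)$$
is orthogonal on $\ell^2$. The operator $\Phi=\mathcal U^\top S^\top\mathcal U$ is multiplication by the inner function $(z+\alpha)/(1+\alpha z)$.

A bounded matrix $X$ is Hankel exactly when $XS^\top=SX$. Hence $H^\circ\Phi=\Phi^\top H^\circ$, and so $H^{(0)}=\mathcal UH^\circ\mathcal U^\top$ is Hankel. It has the same singular values as $H^\circ$. For a unit vector $a$, the unit vector $\Phi^\tau a$ has first entry $\alpha^\tau a_0$. Therefore
$$\|H_\tau^{(0)}\|=\|H^\circ\Phi^\tau\|\le\alpha^\tau+\|H_1^\circ\|\le\rho_0+1/T.$$

The vector $\psi=\mathcal U\psi^\star$ is a multiple of $(1-\alpha z)^{\lambda-1}(1-z)^{-\lambda}$, with factor at least $\tau_0^{-1/2}/c_\rho$. Both series have nonnegative coefficients. Multiplying their partial sums of lengths $\tau_0$ and $\lceil\ell/2\rceil$ gives
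$$\sum_{j<\ell}\psi_j\ge c_\rho^{-1}\,\tau_0^{1/2-\lambda}\,\ell^\lambda\qquad(\ell\ge2\tau_0). \tag{14}$$

*Step 3: the pulse.* Let $s=\lceil44T/n\rceil$, $r=\lceil12\log T\rceil$ and $\ell=rs$. Then $2\tau_0\le\ell\le T$. Consider $T$ plus a sum of $r$ independent uniform variables on $\{0,\dots,s-1\}$. Let $\Delta$ be $h\rho/2$ times its probability mass function. Thus $\Delta$ is nonnegative and supported in $[T,T+\ell)$, and $\|H(\Delta)\|\le h\rho/2$.

The matrix $H(\Delta)$ vanishes outside its leading $2T\times2T$ corner. Expand $\Delta$ on $[0,4T)$ in the discrete Fourier basis. For $0<|\omega|\le\pi$ we have $|\Delta(e^{i\omega})|\le(\pi/(s|\omega|))^r$. So all but $4eT/s+1\le n/2$ of these values are at most $T^{-12}$. Each frequency contributes a rank-one matrix to the corner. Hence $H(\Delta)$ is within $T^{-10}$ of a matrix of rank at most $n/2$.

Put $H^{(1)}=H^{(0)}+H(\Delta)$. The entries of $H(\Delta)\psi$ are nonnegative. Those with index in $(T-\ell,T+\ell)$ sum to at least $\frac{h\rho}2\sum_{j<\ell}\psi_j$. By Cauchy–Schwarz and (14),
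$$\|H(\Delta)\psi\|^2\ge c_\rho^{-1}h^2(\tau_0/\ell)^{1-2\lambda}.$$
Nonnegativity also gives $\|\psi+H(\Delta)\psi\|^2\ge1+\|H(\Delta)\psi\|^2$. Now use (13), $\sigma_1(H^{(0)})\le1$, and $1-2\lambda\le\vartheta+c_\rho/\log T$. We obtain
$$\sigma_1(H^{(1)})-\sigma_1(H^{(0)})\ge\frac{(n\tau/T)^\vartheta}{c_\rho\log^4T}. \tag{15}$$

*Step 4: reduction to order $n$.* Both matrices satisfy
$$\sigma_{n+1}\le2T^{-10},\qquad1-c_\rho T^{-10}\le\sigma_1\le1+h,\qquad\max\{\sigma_2,\|H_\tau\|\}\le(1-h/2)\rho+1/T.$$
Replace each by its approximant from Theorem 2.3, and divide by 3. For large $T$, the resulting systems belong to $\mathcal M(n,\tau,\rho,\gamma)$, and (15) persists with a different constant.

Since $\Delta$ vanishes before lag $T$, their first $T$ Markov parameters differ by at most $2T^{-10}$. So (12) is at most $2T^{-17}$ for every active input. This proves (a).

Testing $H(\Delta)$ against the indicator of $[0,2T)$ gives $\|H(\Delta)\|\ge h\rho/4$, which justifies Remark 2.

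### E.3 Proof of (c)

It remains to obtain the term $(n/T)^\vartheta$. The class grows with $n$ and $\tau$. So we may take $\tau=1$ and, at the cost of a power of $\log T$, assume $n\le T/\log^{c_\rho}T$.

For $t\in[0,1]$ and $i\in\{0,1\}$, let $H^{(i)}(t)=H^{(i)}+t\,\iota\iota^\top$. This changes only the first Markov parameter, so $\sigma_2\le\|H_1\|\le(1-h/2)\rho$ throughout. These matrices are symmetric and have nonnegative entries. Hence the top singular value $s_i(t)$ is a simple eigenvalue.

If $a$ is its unit eigenvector, then $s_i'(t)=a_0^2$. By Definition 1, $C_1B_1=s_i(t)s_i'(t)$. So the difference between the two values of $C_1B_1$ is $F'(t)/2$, where $F=s_1^2-s_0^2$. By (15),
$$F(0)\ge\frac{(n/T)^\vartheta}{c_\rho\log^4T}.$$

At $t=1$, testing against $\psi^\star$ gives $s_i(1)\ge1+1/c_\rho$. So $H^{(i)}(1)/3$ satisfies Assumption 2 with $\gamma=(1-\rho)/4$ and a constant $\rho_1<\rho$ that depends only on $\rho$. Apply Proposition 5.2 to both matrices, with $\Lambda=\lceil c_0\log T\rceil$. Their tail energies satisfy
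$$\mathcal E\le4/d+2/s\lesssim n/T,$$
so (3) holds by our restriction on $n$. They have the same tapered version, because $D\le T$. Therefore
$$|F(1)|\le(\log T)^c\,(n/T)^{\vartheta(\rho_1)}.$$
Since $\vartheta(\rho_1)>\vartheta(\rho)$, the restriction on $n$ makes this at most $F(0)/2$.

By the mean value theorem, $|F'(t)|\ge F(0)/2$ for some $t\in[0,1]$. Apply Step 4 to the pair $H^{(i)}(t)$. The rank bound in Step 1 leaves room for the extra rank-one term, and division by 3 still ensures $\sigma_1\le1$.

The number $C_1B_1$ is the corner entry of the best rank-one approximation. By the singular value gap, passing to the order-$n$ approximants changes it by at most $c_\rho T^{-10}$. The resulting systems are again indistinguishable, and their values of $C_1B_1$ differ by at least $F(0)/13$. This proves (c). ∎
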